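# DIMENSION-FREE WHITENING BY WINDOWING FOR SMOOTH POINCARÉ MEASURES AND WELL-CONDITIONED LINEAR PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider random variables $X_1,\dots,X_n$ with bounded means whose joint density satisfies a Poincaré inequality and has a logarithm with bounded Hessian. No stationarity, mixing or decay of dependence is assumed. Let $F$ be the average marginal law and $B$ a subset of a fixed bounded interval. We prove that the unordered set of observations falling into $B$ has relative entropy $\mathcal O(F(B))$, uniformly in $n$, with respect to its counterpart for an i.i.d. sample from $F$. Hence kernel density estimators obey the i.i.d. central limit theorem whenever $b_n\to0$ and $nb_n\to\infty$.

For the whole unordered sample the relative entropy is $\mathcal O(\log^{10}n)$. It is bounded under a logarithmic Sobolev inequality and a stronger form of the Hessian bound. The bounded case covers every linear transformation of i.i.d. innovations whose covariance matrix has eigenvalues bounded away from zero and infinity, provided the innovation density satisfies a logarithmic Sobolev inequality and its logarithm has bounded second and third derivatives. The proof compares the conditional laws of the unordered sample given one observation.

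## 1. Introduction

Consider a linear process

$$X_t=\sum_j a_jZ_{t-j},\qquad t=1,\dots,n,\tag{1.1}$$

driven by centered i.i.d. innovations, and the kernel estimator

$$\hat f_n(x)=\frac1{nb_n}\sum_{t=1}^nK\big((x-X_t)/b_n\big)\tag{1.2}$$

of its marginal density $f$. The kernel $K$ is a bounded probability density.

For one-sided processes with a sufficiently smooth innovation density, asymptotic normality of $\hat f_n$ goes back to Chanda [5] and to Hallin and Tran [11]. Furmańczyk [10] showed that if $\sum_{j\ge m}a_j^2=\mathcal O(m^{-3-\sigma})$ for some $\sigma>0$, then the finite-dimensional limits are those of the independent case for all bandwidths with $b_n\to0$ and $nb_n\to\infty$. Wu and Mielniczuk [19] weakened the condition on the coefficients to $\sum|a_j|<\infty$. Random fields were treated under decay conditions in [9] and [18], and Neumann [16] coupled the estimator for a mixing sample with one for an independent sample. The phenomenon is known as whitening by windowing (Hart [13]).

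These results raise two questions. Do the data themselves, and not only the estimator, look independent once their order is forgotten? And is the decay of dependence along the time axis really the cause?

Bounds for unordered samples which are uniform in $n$ are known in two cases. De Bernardini, Gallesco and Popov [8] obtained them in total variation for Markov chains whose transition density, relative to the invariant law, is Hölder continuous and uniformly close to one. Han and Niles-Weed [12] obtained them in $\chi^2$ divergence for independent, non-identically distributed observations; see also [15]. For dependent vectors without a time structure, Arnese and Lacker [1] proved that most $k$-dimensional marginals of a log-concave law with a bounded correlation matrix are close to product measures, where $k$ may be a power of $n$. They retain the labels of the coordinates, and then even dependence within disjoint pairs is visible once $k\gg\sqrt n$.

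We show that two conditions which make no reference to time are enough: a Poincaré inequality and a bound on the Hessian of the log-density. The dependence need not be small, and every observation may interact with every other. For (1.1), decay conditions are replaced by upper and lower bounds on the spectral density. The results apply equally to an arbitrary orthogonal transformation of an i.i.d. sample whose law satisfies (B.1) and (B.3) below. The transformed vector can have relative entropy of order $n$ with respect to every product measure, yet only a bounded amount survives the loss of the order.

We ask more of the innovations than [10] and [19] do, and those papers need no lower bound on the spectral density. Our theorems therefore do not contain theirs.

## 2. Assumptions and main results

Let $N\ge n\ge2$ and let $X=(X_1,\dots,X_N)$ have a density $p=e^{-V}$ with $V\in C^2(\mathbf R^N)$. Only the first $n$ coordinates are observed. Below $\kappa\ge1$ is a constant, $e_1,\dots,e_N$ is the standard basis, and matrices carry the operator norm.

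**(A.0)** $|EX_t|\le\kappa$ for $t\le n$.

**(A.1)** (Poincaré inequality) $\operatorname{Var}h(X)\le\kappa E|\nabla h(X)|^2$ for all locally Lipschitz $h\in L^2(p)$.

**(A.2)** $\|\nabla^2V(y)\|\le\kappa$ for all $y$.

**(A.3)** (Logarithmic Sobolev inequality) $E\big(h^2\log(h^2/Eh^2)\big)\le2\kappa E|\nabla h|^2$ for the same $h=h(X)$.

**(A.4)** For all $y\in\mathbf R^N$ and $\delta\in[-2,2]^n$, the $N\times n$ matrix with columns $\nabla^2V(y+\delta_se_s)e_s$, $s\le n$, has norm at most $\kappa$.

Conditions (A.1)–(A.3) hold whenever $\kappa^{-1}I\le\nabla^2V\le\kappa I$. For this and other standard properties of the two functional inequalities we refer to [2]. Condition (A.4) holds, for instance, if the absolute values of the entries of $\nabla^2V$ are dominated by those of a fixed nonnegative matrix of norm at most $\kappa$.

Let $f_t$ and $F_t$ be the density and the law of $X_t$, and let $f$ and $F$ be their averages over $t\le n$. For a Borel set $B$, the unordered sample in $B$ is the point measure

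$$\mathcal N_B(X)=\sum_{t\le n}1_B(X_t)\,\delta_{X_t}.$$

With $\xi=(\xi_1,\dots,\xi_n)$ i.i.d. with law $F$, put

$$D_n(B)=\mathrm{KL}\big(\text{law of }\mathcal N_B(X)\,\big\|\,\text{law of }\mathcal N_B(\xi)\big),$$

where KL denotes relative entropy. The letters $M$ and $c$ stand for generic positive constants. They depend only on $\kappa$ and on any indicated subscript, and never on $n$ or $N$.

**THEOREM 2.1.** *Under* (A.0)–(A.2), *for every $R>0$ and every Borel set $B\subset[-R,R]$,*

$$D_n(B)\le M_R\,F(B).\tag{2.1}$$

For an integer $k\ge1$, divide $[-k,k)$ into intervals of length $1/k$. These intervals and the complement of $[-k,k)$ will be called *bins*. Let $X^{[k]}$ be obtained by replacing each observation, independently, with a draw from $F$ conditioned on the bin containing that observation.

**THEOREM 2.2.** *Under* (A.0)–(A.2),

$$D_n(\mathbf R)\le M\log^{10}n.\tag{2.2}$$

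*If* (A.3) *and* (A.4) *also hold, then*

$$D_n(\mathbf R)\le M\tag{2.3}$$

*and, for every $k$,*

$$d_{TV}\big(\mathcal N_{\mathbf R}(X),\mathcal N_{\mathbf R}(X^{[k]})\big)\le Mk^{-1/8}.\tag{2.4}$$

By (2.4), the dependence left in the unordered sample is carried, to any given accuracy, by a histogram whose number of bins does not grow with $n$.

Next let $X_t=\sum_ja_{tj}Z_j$, $t\le n$, where the index $j$ runs over a countable set and $\sum_ja_{tj}^2<\infty$.

**(B.1)** The $Z_j$ are i.i.d. with mean zero, variance one and density $e^{-U}$, where $U\in C^2$ and $U''$ is bounded. Their law satisfies a Poincaré inequality.

**(B.2)** The eigenvalues of the covariance matrix of $(X_1,\dots,X_n)$ lie in $[\lambda^{-1},\lambda]$.

**(B.3)** $U''$ is Lipschitz, and the law of $Z_j$ satisfies a logarithmic Sobolev inequality.

**THEOREM 2.3.** *Under* (B.1) *and* (B.2), *inequalities* (2.1) *and* (2.2) *hold. If* (B.3) *is also satisfied, then* (2.3) *and* (2.4) *hold. The constants depend on $U$ and $\lambda$ in place of $\kappa$.*

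After standardization, the logistic law satisfies (B.1). The sum of a bounded variable and an independent nondegenerate normal one satisfies (B.1) and (B.3); see [20].

For (1.1), one-sided or not, (B.2) holds for every set of observation times if

$$\lambda^{-1}\le\Big|\sum_ja_je^{ij\omega}\Big|^2\le\lambda\quad\text{for almost every }\omega.\tag{2.5}$$

Condition (2.5) allows $\sum|a_j|=\infty$ and imposes no rate on $\sum_{|j|\ge m}a_j^2$.

## 3. Auxiliary results and proofs

Assumptions (A.0)–(A.2) are in force until the proof of Theorem 2.3. They are invariant under $X\mapsto-X$, as are (A.3) and (A.4), so each one-sided estimate below has a mirror image. The indices $s,t$ run over $\{1,\dots,n\}$, and $S$ is a subset of this set.

Write $y^{t\to x}$ for the vector $y$ with its $t$-th coordinate replaced by $x$. Let $q_t$ be the conditional density of $X_t$ given the other $N-1$ coordinates, so that $f_t(x)=Eq_t(x)$. Put

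$$r_t^x=\frac{p(X^{t\to x})}{p(X)}=\frac{q_t(x)}{q_t(X_t)},\qquad V_i=\partial_iV(X),\qquad V_{ij}=\partial_i\partial_jV(X).$$

**LEMMA 3.1.** *We have $q_t\le\sqrt\kappa$ and*

$$e^{-M(1+x^2)}\le f_t(x)\le\sqrt\kappa,\qquad|(\log f_t)'(x)|\le M(1+|x|),\tag{3.1}$$

$$F_t([x,\infty))\le M(1+x)f_t(x)\quad\text{for }x\ge0.\tag{3.2}$$

*Under* (A.3),

$$(\log f_t)'(x)\le M-cx\quad\text{for }x\ge0.\tag{3.3}$$

*The same bounds hold for $f$ and $F$. Moreover, for every interval $I$ and all $0\le d\le L$,*

$$E\,1_I(X_t)(1+V_t^2)\le M\int_I(1+y^2)f_t(y)\,dy,\tag{3.4}$$

$$E\,1_{[x-L,x-d]}(X_t)(r_t^x)^2(1+V_t^2)\le M_L(1+x^2)F_t([x+d,x+L]).\tag{3.5}$$

*Proof.* Let $q$ be a positive $C^1$ density such that $\log q(x)+\kappa x^2/2$ is convex, and let $\ell=(\log q)'$. Then

$$q(x+y)\ge q(x)\exp\big(\ell(x)y-\kappa y^2/2\big),\qquad\ell(x)^2\le2\kappa\log\big(\sqrt\kappa/q(x)\big).\tag{3.6}$$

The second inequality follows by integrating the first in $y$. By (A.2) this applies to $q_t$. In particular, $q_t\le\sqrt\kappa$ and $|q_t'|\le M$, so $f_t$ is $C^1$. Mixtures of log-convex functions are log-convex, and hence (3.6) also applies to $f_t$.

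Since $EX_t^2\le\kappa+\kappa^2$, there is a point $x_0$ with $|x_0|\le M$ and $f_t(x_0)\ge c$. Using (3.6) at $x_0$ gives the lower bound in (3.1). Using it at $x$ then gives the bound on the derivative.

For (3.2), apply (A.1) to $h(X_t)$, where $h(y)=\min\{1,\theta(y-x)_+\}$ and $\theta=1+x$. This gives

$$F_t((-\infty,0])\,F_t([x+1/\theta,\infty))\le\kappa\theta^2F_t([x,x+1/\theta]).$$

By (3.1), $F_t((-\infty,0])\ge c$ and $F_t([x,x+1/\theta])\le Mf_t(x)/\theta$. Thus (3.2) holds.

For (3.3), use the same $h$ with $\theta=1+2\kappa+\big((\log f_t)'(x)\big)_-$. Then $(\log f_t)'\ge-\theta$ on $[x,x+2]$, so

$$Eh'(X_t)^2=\theta^2F_t([x,x+1/\theta])\le e\theta^2F_t([x+1/\theta,x+2/\theta])\le e\theta^2Eh(X_t)^2.$$

By Jensen's inequality, the left-hand side of (A.3) is at least $-Eh^2\cdot\log F_t([x,\infty))$. Therefore $-\log F_t([x,\infty))\le2e\kappa\theta^2$. On the other hand, (A.0) and (A.3) give $F_t([x,\infty))\le\exp(-(x-\kappa)^2/2\kappa)$ for $x\ge\kappa$. Hence $\theta\ge cx$ for large $x$, which together with (3.1) proves (3.3). Averaging over $t$ gives the bounds for $f$ and $F$.

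Now let $\ell=(\log q_t)'$, so that $V_t=-\ell(X_t)$. By (3.6), the concavity of $a\mapsto a\log(\sqrt\kappa/a)$ and (3.1),

$$Eq_t(y)\ell(y)^2\le2\kappa f_t(y)\log\big(\sqrt\kappa/f_t(y)\big)\le M(1+y^2)f_t(y).$$

This proves (3.4). The left-hand side of (3.5) equals

$$E\int_{x-L}^{x-d}\frac{q_t(x)^2}{q_t(y)}\big(1+\ell(y)^2\big)\,dy.$$

By (A.2), $q_t(x)^2/q_t(y)\le e^{\kappa L^2}q_t(2x-y)$ and $|\ell(y)|\le|\ell(2x-y)|+2\kappa L$. So (3.5) follows from (3.4). ∎

Put $\mathcal D_jv=\partial_jv-v\,\partial_jV$. The next proof uses the duality method based on Bochner's identity, as in [7].

**LEMMA 3.2.** *For locally Lipschitz functions $v_s$ of $X$,*

$$E\Big(\sum_{s\in S}\mathcal D_sv_s\Big)^2\le\sum_{s\in S}E\big(\kappa v_s^2+|\nabla v_s|^2\big).\tag{3.7}$$

*For bounded Borel functions $\alpha,\beta$ on $\mathbf R$,*

$$\operatorname{Var}\sum_{s\in S}\big(\alpha(X_s)+\beta(X_s)V_s\big)\le M\sum_{s\in S}E\big(\alpha(X_s)^2+\beta(X_s)^2(1+V_s^2)\big).\tag{3.8}$$

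*Proof.* For $v_i,v_j\in C_c^\infty$, two integrations by parts give

$$E(\mathcal D_iv_i\,\mathcal D_jv_j)=E(\partial_jv_i\,\partial_iv_j+V_{ij}v_iv_j).\tag{3.9}$$

Summation yields (3.7) for such functions. The general case follows by cutoff, mollification and Fatou's lemma.

Let $\mathcal L=\sum_{j\le N}\mathcal D_j\partial_j$. The functions $\mathcal L\varphi$, $\varphi\in C_c^\infty$, are dense among the centered functions of $L^2(p)$. Indeed, suppose $g\in L^2(p)$ is orthogonal to all of them. Then $\Delta(gp)=-\operatorname{div}(gp\nabla V)$, so $g\in H^1_{\rm loc}$ and $\operatorname{div}(p\nabla g)=0$. Testing with $\chi^2g$ for a cutoff $\chi$ gives $E\chi^2|\nabla g|^2\le4Eg^2|\nabla\chi|^2$. Letting $\chi\uparrow1$ with $\|\nabla\chi\|_\infty\to0$ shows that $g$ is constant.

Suppose $E(\mathcal L\varphi)^2=1$. Since $E|\nabla\varphi|^2=-\operatorname{Cov}(\varphi,\mathcal L\varphi)$, (A.1) gives $E|\nabla\varphi|^2\le\kappa$. Apply (3.9) with $v_j=\partial_j\varphi$, summing first over all $i,j$ and then over $i=j$ only. We get

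$$\sum_{i,j}E(\partial_i\partial_j\varphi)^2\le1+\kappa^2,\qquad\sum_jE(\mathcal D_j\partial_j\varphi)^2\le1+2\kappa^2.$$

Write $G_s=\alpha(X_s)+\beta(X_s)V_s$. Integrating by parts only in the coordinates $j\ne s$, we obtain

$$E\Big(\mathcal L\varphi\sum_{s\in S}G_s\Big)=\sum_{s\in S}E(G_s\,\mathcal D_s\partial_s\varphi)-E\sum_{s\in S}\sum_{j\ne s}\beta(X_s)V_{sj}\,\partial_j\varphi.$$

The off-diagonal part of $\nabla^2V$ has norm at most $2\kappa$. By the Cauchy–Schwarz inequality, the square of the last display is at most the right-hand side of (3.8). It remains to take the supremum over $\varphi$. ∎

Fix a smooth probability density supported in $[0,1/2]$, and let $u$ denote a translate of it. Given the other coordinates, $u(X_s)r_s^x$ has conditional mean $q_s(x)$. It is the importance-weighted marginal density estimator of Chen [6]. We need its variance when it is summed over the coordinates of a single vector.

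**LEMMA 3.3.** *If $\operatorname{supp}u\subset[x-L,x]$ with $L\ge1$, then*

$$\operatorname{Var}\sum_{s\in S}u(X_s)r_s^x\le M_L(1+x^2)\sum_{s\in S}F_s([x,x+L]).\tag{3.10}$$

*If* (A.4) *holds and $\operatorname{supp}u\subset[x-2,x-\frac12]$, then*

$$\operatorname{Var}\sum_{s\in S}u(X_s)r_s^x\le M(1+x^2)\sum_{s\in S}F_s([x+\tfrac12,x+2]).\tag{3.11}$$

*Proof.* Define

$$v_s=r_s^x\int_{-\infty}^{X_s}u(y)\,dy\quad\text{if }X_s\le x,\qquad v_s=(1+x-X_s)_+\quad\text{if }X_s>x.$$

Both expressions equal one at $X_s=x$, so $v_s$ is locally Lipschitz. Since $\partial_sr_s^x=r_s^xV_s$, we have almost everywhere

$$u(X_s)r_s^x=\mathcal D_sv_s+1_{(x,x+1)}(X_s)\big(1+(1+x-X_s)V_s\big).\tag{3.12}$$

By (A.2), the gradient of $\log r_s^x$ in the other coordinates has length at most $\kappa|X_s-x|$. Consequently,

$$v_s^2+|\nabla v_s|^2\le M_L1_{[x-L,x]}(X_s)(r_s^x)^2(1+V_s^2)+2\cdot1_{(x,x+1)}(X_s).$$

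Sum (3.12) over $S$, and apply (3.7) to the first part and (3.8) to the second. Then (3.4) and (3.5) give (3.10).

For (3.11) we use (A.1) directly. We have

$$\begin{aligned}\nabla\big(u(X_s)r_s^x\big)={}&r_s^x\big(u'(X_s)+u(X_s)(\partial_sV)(X^{s\to x})\big)e_s\\&+u(X_s)r_s^x(X_s-x)\int_0^1\nabla^2V\big(X+\theta(x-X_s)e_s\big)e_s\,d\theta.\end{aligned}$$

The first terms are orthogonal for different $s$. By (A.4), the sum of the second terms has squared length at most $4\kappa^2\sum_{s\in S}(u(X_s)r_s^x)^2$. Hence the variance is at most

$$M\sum_{s\in S}E\,1_{[x-2,x-1/2]}(X_s)(r_s^x)^2(1+V_s^2),$$

and (3.5) applies. ∎

Let $\pi$ be a uniform random permutation of $\{1,\dots,n\}$, independent of $X$. Put $Y_i=X_{\pi(i)}$ and $\eta=\sum_{i<n}\delta_{Y_i}$. Let $\mu$ be the law of $\eta$, and let $\mu_x$ be its conditional law given $Y_n=x$. Writing $\eta_t(y)=\sum_{s\ne t}\delta_{y_s}$, we use the version

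$$\int g\,d\mu_x=\frac1{nf(x)}\sum_t\int g(\eta_t(y))\,p(y^{t\to x})\prod_{j\ne t}dy_j.$$

Since $u$ integrates to one, for every choice of $u$ we have

$$\int g\,d\mu_x=\sum_tE\big(w_t^x\,g(\eta_t(X))\big),\qquad w_t^x:=\frac{u(X_t)r_t^x}{nf(x)}.\tag{3.13}$$

The sum $W^x=\sum_tw_t^x$ has mean one.

Let $H^2(\nu,\nu')=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$ for finite measures. Recall that $H$ is a metric, that it does not increase under measurable maps, and that $H^2$ is convex. The following lemma is the main step for the whole sample.

**LEMMA 3.4.** *Let $\gamma(x)=(1+x^2)F([x+d,x+2])/f(x)^2$, where $d=0$ in general and $d=\frac12$ if* (A.4) *holds. For $x\le z\le x+1$,*

$$H^2(\mu_x,\mu_z)\le M\big(\gamma(x)+\gamma(z)\big)/n.$$

*Proof.* Take $u$ supported in $[x-1,x-\frac12]$, which is contained in $[z-2,z-\frac12]$. Put $w_{tt}=0$ and, for $s\ne t$,

$$w_{ts}=\frac{u(X_t)u(X_s)\,p(X^{t\to z,\,s\to x})}{n^2f(z)f(x)\,p(X)}=w_t^zw_s^xe^{-J_{ts}},$$

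where

$$J_{ts}=\int_{X_t}^z\int_{X_s}^x(\partial_t\partial_sV)(X^{t\to b,\,s\to a})\,da\,db.$$

Note that $|J_{ts}|\le4\kappa$ whenever $X_t\in[z-2,z]$ and $X_s\in[x-2,x]$.

The product $w_{ts}\,p(X)$ is unchanged when $X_s$ and $X_t$ are interchanged, and this interchange turns $\eta_t$ into $\eta_s$. Therefore the two expressions

$$\int g\,d\nu=\sum_{t,s}E\big(w_{ts}\,g(\eta_t(X))\big)=\sum_{t,s}E\big(w_{ts}\,g(\eta_s(X))\big)\tag{3.14}$$

define the same finite measure $\nu$. We bound $H(\mu_z,\nu)$ using the first expression. The second gives the same bound for $H(\mu_x,\nu)$, and the lemma then follows from the triangle inequality.

Both $\mu_z$ and $\nu$ are images of measures under the map $(t,X)\mapsto\eta_t(X)$. Hence

$$\begin{aligned}H^2(\mu_z,\nu)&\le\sum_tE\Big(\sqrt{w_t^z}-\Big(\sum_sw_{ts}\Big)^{1/2}\Big)^2\\&\le2E\,W^z\big(1-\sqrt{W^x}\big)^2+2\sum_{t,s}E\big(\sqrt{w_t^zw_s^x}-\sqrt{w_{ts}}\big)^2.\end{aligned}\tag{3.15}$$

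In the second line we inserted $(w_t^zW^x)^{1/2}$ and used the triangle inequality in $\ell^2$. Since $(1-\sqrt a)^2\le\min\{(1-a)^2,|1-a|\}$,

$$W^z\big(1-\sqrt{W^x}\big)^2\le(W^x-1)^2+|W^z-1|\,|W^x-1|.$$

By Lemma 3.3, the expectation of this is of the required order. By (3.5), so is

$$\Sigma:=\sum_tE\big((w_t^x)^2+(w_t^z)^2\big),$$

which bounds the terms $s=t$ in (3.15). The remaining terms are at most

$$M\sum_{s\ne t}E\big(w_t^zw_s^xJ_{ts}^2\big).\tag{3.16}$$

Suppose first that (A.4) holds, and consider only indices with $u(X_s)u(X_t)>0$. We have

$$J_{ts}^2\le16\int_0^1\!\!\int_0^1(\partial_t\partial_sV)^2\big(X+\theta(z-X_t)e_t+\theta'(x-X_s)e_s\big)\,d\theta\,d\theta'.$$

For fixed $t,\theta,\theta'$, these derivatives lie in one row of a matrix of the form in (A.4). Thus $\sum_sJ_{ts}^2\le16\kappa^2$, and likewise $\sum_tJ_{ts}^2\le16\kappa^2$. So (3.16) is at most $M\Sigma$.

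In the general case put $\bar w_s^x=1_{[x-2,x]}(X_s)r_s^x/(nf(x))$. Use $w_t^zw_s^x\le Mw_{ts}$ and, where $w_{ts}>0$,

$$J_{ts}^2\le4\int_{z-2}^z\int_{x-2}^x(\partial_t\partial_sV)^2(X^{t\to b,\,s\to a})\,da\,db.$$

The right-hand side does not depend on $X_t$ or $X_s$. Integrate out $u(X_t)u(X_s)$, and regard $b$ and $a$ as the new $t$-th and $s$-th coordinates. This gives

$$\begin{aligned}E\big(w_t^zw_s^xJ_{ts}^2\big)&\le\frac M{n^2f(z)f(x)}E\Big(1_{[z-2,z]}(X_t)1_{[x-2,x]}(X_s)\frac{p(X^{t\to z,\,s\to x})}{p(X)}V_{ts}^2\Big)\\&\le ME\big(\bar w_t^z\bar w_s^xV_{ts}^2\big).\end{aligned}$$

The row and column sums of $(V_{ts}^2)$ are at most $\kappa^2$. Hence (3.16) is at most $M\sum_tE\big((\bar w_t^x)^2+(\bar w_t^z)^2\big)$, and (3.5) with $d=0$ completes the proof. ∎

Let $I(\cdot\,;\cdot)$ denote mutual information.

**LEMMA 3.5.** *We have $nI(Y_n;\eta)\le M\log^{10}n$. Under* (A.3) *and* (A.4), *$nI(Y_n;\eta)\le M$.*

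*Proof.* Since $q_t\le\sqrt\kappa$, we have $d\mu_x/d\mu\le\sqrt\kappa/f(x)$. Taylor's formula in the variable $\sqrt a$ gives

$$a\log a-a+1\le(2+\log^+a)(\sqrt a-1)^2$$

(cf. [4]). By (3.1), it follows that $\mathrm{KL}(\mu_x\|\mu)\le M(1+x^2)H^2(\mu_x,\mu)$. Convexity gives $H^2(\mu,\mu_0)\le\int H^2(\mu_x,\mu_0)\,F(dx)$. Therefore

$$I(Y_n;\eta)=\int\mathrm{KL}(\mu_x\|\mu)\,F(dx)\le M\int(1+x^2)H^2(\mu_x,\mu_0)f(x)\,dx.\tag{3.17}$$

It suffices to treat $x\ge0$. Passing from $0$ to $x$ in steps of length at most one and using Lemma 3.4, we obtain

$$nH^2(\mu_x,\mu_0)\le M(1+x)^2\max_{0\le y\le x}\gamma(y).\tag{3.18}$$

For $0\le y\le x$, (3.1) and (3.2) give

$$f(x)\le M(1+x)F([y,\infty))\le M(1+x)^2f(y),\qquad\gamma(y)\le M(1+y)^3/f(y).$$

So the integrand on the right of (3.17) is at most $M(1+x)^9/n$. Use this bound for $x\le M\log n$. By (A.0) and (A.1), $F$ has exponential tails, and $H^2\le2$. The remaining part of the integral is therefore at most $M/n$. This proves the first assertion.

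Under (A.3) and (A.4), inequality (3.3) gives $\gamma(y)\le Me^{-cy}/f(y)$. It also shows that $e^{-cy}/f(y)$ increases for $y\ge M$. Thus the maximum in (3.18) is at most $Me^{-cx}/f(x)$, and the integral in (3.17) is at most $M/n$. ∎

**Proof of Theorem 2.1.** Let $\tilde Y_i=Y_i$ if $Y_i\in B$, and let $\tilde Y_i$ be a fixed extra symbol otherwise. Let $\eta^B$ be the restriction of $\eta$ to $B$. The chain rule and exchangeability give

$$D_n(B)\le\sum_{i\le n}I(\tilde Y_i;\tilde Y_1,\dots,\tilde Y_{i-1}),\qquad I(\tilde Y_i;\tilde Y_1,\dots,\tilde Y_{i-1})\le I(\tilde Y_n;\eta^B).\tag{3.19}$$

Here we used that, given $\eta^B$ and $\tilde Y_n$, the order of $\tilde Y_1,\dots,\tilde Y_{n-1}$ is uniformly random. Relation (3.19) holds for every Borel set $B$.

For any probability measure $\nu$, the information $I(\tilde Y_n;\eta^B)$ is at most the mean relative entropy of the conditional law of $\eta^B$ given $\tilde Y_n$ with respect to $\nu$. We take for $\nu$ the law of $\mathcal N_B=\mathcal N_B(X)$. Relative entropy is at most the variance of the corresponding density.

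Let $u$ be supported in $[-R-1,-R-\frac12]$. If $w_t^x>0$, then $X_t\notin B$, so deleting $X_t$ does not change $\mathcal N_B$. By (3.13), the conditional law of $\eta^B$ given $Y_n=x\in B$ has density $E(W^x\mid\mathcal N_B)$ with respect to $\nu$. By (3.10) and (3.1), its relative entropy is at most

$$\operatorname{Var}W^x\le M_R/n.$$

Given $Y_n\notin B$, the density is $\big(n-\sum_t1_B(X_t)\big)/(nF(B^c))$. We have $F(B^c)\ge1/M_R$ by (3.1), so (3.8) bounds its variance by $M_RF(B)/n$. Altogether $I(\tilde Y_n;\eta^B)\le M_RF(B)/n$, and (3.19) gives (2.1). ∎

**Proof of Theorem 2.2.** Inequalities (2.2) and (2.3) follow from (3.19) with $B=\mathbf R$ and Lemma 3.5. It remains to prove (2.4).

Let $\Lambda_m$ be the density of $(Y_1,\dots,Y_m)$ with respect to $F^{\otimes m}$, regarded as a function on $\mathbf R^n$. Norms refer to $Q=F^{\otimes n}$. Let $\Pi_i$ average the $i$-th coordinate over its bin with respect to $F$, and put $\Pi=\Pi_1\cdots\Pi_n$. The randomly permuted vector $X^{[k]}$ has density $\Pi\Lambda_n$.

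Set $l=\lceil nk^{-1/4}\rceil$ and $m=n-l+1$. Since $\Pi$ is a contractive projection in $L^1$, it is enough to show that

$$\|\Lambda_n-\Pi\Lambda_m\|_1\le Mk^{-1/8}.\tag{3.20}$$

Pinsker's inequality, the chain rule and Lemma 3.5 give

$$\|\Lambda_n-\Lambda_m\|_1^2\le2(n-m)I(Y_n;\eta)\le Mk^{-1/4}.\tag{3.21}$$

The function $(\Pi\sqrt{\Lambda_m})^2$ is fixed by $\Pi$, and so

$$\|\Lambda_m-\Pi\Lambda_m\|_1\le2\big\|\Lambda_m-(\Pi\sqrt{\Lambda_m})^2\big\|_1\le4\big\|(1-\Pi)\sqrt{\Lambda_m}\big\|_2.$$

Let $\rho$ be the conditional density of $Y_m$ given $Y_1,\dots,Y_{m-1}$, and let $\phi=\rho/f$. The $\Pi_i$ are commuting orthogonal projections and $\Lambda_m$ is symmetric in its $m$ arguments. Therefore

$$\|\Lambda_m-\Pi\Lambda_m\|_1^2\le16m\big\|(1-\Pi_m)\sqrt{\Lambda_m}\big\|_2^2=16m\sum_C\varepsilon_C,\tag{3.22}$$

where $C$ runs over the bins and

$$\varepsilon_C=\frac1{2F(C)}\int_C\int_CE\big(\sqrt{\phi(x)}-\sqrt{\phi(z)}\big)^2F(dx)F(dz).$$

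Take $S=\{\pi(m),\dots,\pi(n)\}$. For $x<z$, the variables $\rho(x)$ and $\rho(x)-\rho(z)$ are the conditional expectations, given $Y_1,\dots,Y_{m-1}$, of

$$\frac1l\sum_{s\in S}u(X_s)r_s^x\qquad\text{and}\qquad\frac1l\sum_{s\in S}1_{[x,z]}(X_s)V_s,$$

respectively. Indeed, given $\pi$ and the other coordinates, the $s$-th summands have means $q_s(x)$ and $q_s(x)-q_s(z)$.

Write either average as $l^{-1}\sum_{s\in S}G_s$. Its variance given $S$ is bounded by (3.11) or its mirror image in the first case, and by (3.8) in the second. Since $S$ is a simple random sample independent of $X$, the variance of its mean given $S$ is at most $(ln)^{-1}\sum_{s\le n}EG_s^2$. Using (3.3)–(3.5), we conclude that

$$f(x)E(\phi(x)-1)^2\le\frac Mle^{-c|x|},\qquad\operatorname{Var}\big(\rho(z)-\rho(x)\big)\le\frac Ml\int_x^z(1+y^2)f(y)\,dy.\tag{3.23}$$

For the unbounded bin this gives $\varepsilon_C\le\int_CE(\phi-1)^2dF\le Me^{-ck}/l$.

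Let $x$ and $z$ lie in the same bounded bin. By (3.1), $c\le f(z)/f(x)\le M$ and $|f(z)/f(x)-1|\le M(1+|x|)/k$. Since $E\rho=f$ and

$$f(z)\big(\phi(z)-\phi(x)\big)=(\rho-f)(z)-(\rho-f)(x)-(\phi(x)-1)\big(f(z)-f(x)\big),$$

(3.23) yields $f(x)E(\phi(z)-\phi(x))^2\le M(1+x^2)/(kl)$.

For $a,b\ge0$ we have

$$(\sqrt a-\sqrt b)^2\le|a-b|\big(|a-1|+|b-1|\big),$$

as one checks separately for $a+b\ge1$ and $a+b<1$. The Cauchy–Schwarz inequality now gives

$$f(x)E\big(\sqrt{\phi(x)}-\sqrt{\phi(z)}\big)^2\le Mk^{-1/2}l^{-1}e^{-c|x|}.$$

Hence $\sum_C\varepsilon_C\le Mk^{-1/2}/l$, and (3.22) is at most $Mk^{-1/4}$. Together with (3.21), this proves (3.20). ∎

**Proof of Theorem 2.3.** Suppose first that only $N<\infty$ innovations occur. Add to the matrix $(a_{tj})$ a further $N-n$ orthonormal rows which are orthogonal to its rows. The resulting square matrix $A$ and its inverse $C$ have norms at most $\sqrt\lambda$. The vector $AZ$ is centered and has potential

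$$V(y)=\sum_jU((Cy)_j)+\text{const}.$$

Poincaré and logarithmic Sobolev inequalities pass to products and to Lipschitz images. Also $\nabla^2V=C^T\operatorname{diag}\big(U''((Cy)_j)\big)C$. So (A.0)–(A.2) hold, and (B.3) implies (A.3).

Under (B.3), the matrix in (A.4) differs from the first $n$ columns of $\nabla^2V(y)$ by $C^T\Theta$, where

$$|\Theta_{js}|=\big|U''((Cy)_j+\delta_sC_{js})-U''((Cy)_j)\big|\,|C_{js}|\le2\operatorname{Lip}(U'')\,C_{js}^2.$$

The row and column sums of $(C_{js}^2)$ are at most $\lambda$. Thus $\|\Theta\|\le2\lambda\operatorname{Lip}(U'')$, and (A.4) holds. In each case $\kappa$ depends only on $U$ and $\lambda$.

In general, keep the first $N$ innovations. For $N\ge N_0$ the truncated vector satisfies (B.2) with $2\lambda$. It is the sum of the vector truncated at $N_0$, which has a density, and an independent vector converging in $L^2$. By continuity of translation in $L^1$, its law converges in total variation to that of $(X_1,\dots,X_n)$. Relative entropy is lower semicontinuous, so (2.1)–(2.3) pass to the limit. So do (2.4), (3.20), inequality (3.8) with $\beta=0$ and, by the Arzelà–Ascoli theorem, the local Lipschitz and two-sided bounds on $f$ in (3.1). ∎

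**Remark 1.** Neither bound in (B.2) can be omitted from the conditions for (2.3). For $X_t=Z_t-Z_{t-1}$ the sample sum is bounded in probability. For a Gaussian process with $n^{-1}\operatorname{Var}\sum_{t\le n}X_t\to\infty$ it is of larger order than $\sqrt n$. In both cases the sum separates the sample from an i.i.d. one, so $D_n(\mathbf R)\to\infty$.

**Remark 2.** The right-hand side of (2.2) cannot be replaced by a constant. Let the $Z_j$ have, up to scale, the density $g(z)\propto(1+z^2)^{-1}\exp(-\sqrt{1+z^2})$. It satisfies (B.1), and $U''$ is Lipschitz. For even $n$ put

$$X_{2i-1}=(Z_{2i-1}+Z_{2i})/\sqrt2,\qquad X_{2i}=(Z_{2i-1}-Z_{2i})/\sqrt2.$$

We have $g*g\le Mg$ and $P(X_1>y,X_2>y)\ge P(Z_1>\sqrt2y+1)P(|Z_2|<1)$. Hence $P(X_2>y\mid X_1>y)\ge\theta>0$ for large $y$.

Fix $k$ and choose levels $y_1,\dots,y_k$ with $nF((y_i,\infty))=n^{i/(k+1)}$. Center the numbers of exceedances and divide them by the square roots of their means. By Lindeberg's theorem they converge to independent standard normal variables for i.i.d. data. For $X$, their subsequential limits are independent normal variables with variances at least $1+\theta$. So $\liminf D_n(\mathbf R)\ge k(\theta-\log(1+\theta))/2$ for every $k$.

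We do not know whether (A.4) is needed for (2.3), and we do not claim that the exponents in (2.1), (2.2) and (2.4) are optimal.

We now return to the estimator (1.2).

**COROLLARY 3.6.** *Suppose that for each $n$ the sample satisfies* (A.0)–(A.2) *with the same $\kappa$, or* (B.1) *and* (B.2) *with the same $U$ and $\lambda$. The density $f$ may depend on $n$. If $b_n\to0$, $nb_n\to\infty$ and $x_1,\dots,x_s$ are distinct, then*

$$\Bigg(\frac{(nb_n)^{1/2}\big(\hat f_n(x_i)-E\hat f_n(x_i)\big)}{\big(f(x_i)\int K^2\big)^{1/2}}\Bigg)_{i\le s}\xrightarrow{\mathcal D}N(0,I_s).$$

*If $K$ has compact support, then the law of $(\hat f_n(x_i))_{i\le s}$ is within $\mathcal O(b_n^{1/2})$, in total variation, of its law under i.i.d. sampling from $f$.*

*Proof.* For compactly supported $K$, the vector is a function of $\mathcal N_B$, where $B$ lies in a fixed bounded interval and $F(B)=\mathcal O(b_n)$. Thus (2.1) and Pinsker's inequality give the second assertion. The limit under i.i.d. sampling follows from (3.1) and Liapunov's theorem.

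For general $K$, apply this argument to $K1_{[-L,L]}$. By (3.8), the normalized remainder has variance $\mathcal O\big(\int_{|y|>L}K^2\big)$, uniformly in $n$. Let $L\to\infty$. ∎

**COROLLARY 3.7.** *Let the process* (1.1) *satisfy* (B.1), (B.3) *and* (2.5), *and let $T_n$ be real symmetric functions of $n$ observations.*

(i) *If $T_n\to0$ in probability for i.i.d. samples from $f$, then $T_n(X_1,\dots,X_n)\to0$ in probability.*

(ii) *Suppose that $T_n\xrightarrow{\mathcal D}T$ for i.i.d. samples from $(1+n^{-1/2}h)f$, with the same $T$ for every step function $h$ with finitely many steps and $\int hf=0$. Then $T_n(X_1,\dots,X_n)\xrightarrow{\mathcal D}T$.*

*Proof.* For a symmetric event $\mathcal E$ we have $P(\mathcal E)\log(1/Q(\mathcal E))\le D_n(\mathbf R)+\log2$. Together with (2.3), this gives (i).

For (ii), let $\psi$ be continuous with $|\psi|\le1$ and $E\psi(T)=0$. Fix $k\ge2$ and let $m$ be as in (3.20). By symmetry, the $Q$-expectation of $\psi(T_n)$ given the bins of all observations is a function $G_n$ of the counts in the $2k^2$ bounded bins. Set $G_n=0$ at impossible counts. Let $\mathbf p$ be the vector of probabilities of these bins, and put $g_n(v)=G_n(\lfloor n\mathbf p+\sqrt n\,v\rfloor)$.

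Apply the hypothesis with $h$ constant on bins; such an $h$ leaves the laws within bins unchanged. By the multinomial local limit theorem,

$$\int g_n(v)\varphi(v-a)\,dv\to0\quad\text{for every }a\in\mathbf R^{2k^2},$$

where $\varphi$ is a nondegenerate normal density. The translates of $\varphi$ span a dense subspace of $L^1$, and $|g_n|\le1$. Hence $\int g_n\chi\to0$ uniformly for $\chi$ in compact subsets of $L^1$.

Apply the local limit theorem again, now to the last $n-m\sim nk^{-1/4}$ observations. The $Q$-expectation of $\psi(T_n)$ given the bins of the first $m$ observations equals

$$\int g_n(v)\tilde\varphi(v-\zeta_n)\,dv+o(1),$$

with a fixed normal density $\tilde\varphi$ and a tight sequence $\zeta_n$. So it tends to zero in $Q$-probability. The densities $\Pi\Lambda_m$ depend only on these $m$ bins, and they are uniformly integrable by (2.3). Therefore $\int\psi(T_n)\,\Pi\Lambda_m\,dQ\to0$. By (3.20), $\limsup|E\psi(T_n(X_1,\dots,X_n))|\le Mk^{-1/8}$, and $k$ is arbitrary. ∎

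For example, part (i) carries over to these processes, in probability, Stone's theorem [17] on the asymptotic optimality of the cross-validated bandwidth, for the kernels admitted there.

Part (ii) applies to the maximal deviation of $\hat f_n$ on a compact interval, when $K$ has compact support and $b_n=n^{-\delta}$ with $0<\delta<1$. Under a maximal coupling of the observations, the perturbation in (ii) changes $\hat f_n$ uniformly by $\mathcal O_P\big(n^{-1/2}+\log n/(nb_n)\big)=o_P\big((nb_n\log n)^{-1/2}\big)$. The Gumbel limit of Bickel and Rosenblatt [3] therefore holds for the process whenever it holds for i.i.d. samples from $f$.
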